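# When LIME Says Zero: A Sharp Soundness Analysis of Aggregate Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Local explanations are often averaged over a data set, and the features with a small average are then discarded. For SHAP this practice is known to be unsound: a feature that the model uses can receive zero attribution on the whole data support. We settle the question for tabular LIME with Gaussian sampling and Euclidean weights. For every model of polynomial growth, every bandwidth and every choice of bins, a feature that the model uses has a non-zero coefficient at almost every point. Aggregate LIME is therefore sound on any data distribution with a density, however small its support. We also determine how fragile this guarantee is. For Lipschitz models and bounded data, removing a feature with aggregate value $\varepsilon$ costs a worst-case squared error of order exactly $\log\log(1/\varepsilon)/\log(1/\varepsilon)$. Adding Gaussian noise to the explained instances gives a dimension-free guarantee of optimal order $1/\log(1/\varepsilon)$.

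## 1 Introduction

### 1.1 Global conclusions from local explanations

LIME (Ribeiro et al., 2016) and SHAP (Lundberg and Lee, 2017) explain one prediction at a time. Users often want to know something else, namely which features the model needs at all. The usual approach is to explain many instances, average the absolute attributions of each feature, and drop the features with a small score. An aggregate of this kind already appears in the paper that introduced LIME.

The procedure is *sound* if a zero score implies that the model ignores the feature. Bhattacharjee et al. (2025) raised the question of soundness for SHAP and showed that the answer is negative. SHAP evaluates the model away from the data, and the values there can cancel the attribution at every data point. They restore soundness by aggregating over the product of the marginals of the data, which means explaining instances that may never occur.

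LIME also evaluates the model away from the data, and Slack et al. (2020) exploit this to conceal sensitive features. Moreover, Garreau and von Luxburg (2020a) found that the LIME coefficient of an important feature can vanish at a given instance, even for a linear model. Whether aggregated LIME explanations represent the model reliably was studied experimentally by van der Linden et al. (2019), but to our knowledge the mathematical question has remained open: **can a feature that the model uses receive a zero LIME coefficient on all of the data?**

### 1.2 Contributions

We answer this question for the version of tabular LIME analyzed by Garreau and von Luxburg (2020a). Our starting point is their observation that Gaussian weights turn Gaussian samples into another product Gaussian, under which the regression can be solved explicitly. We prove the following.

1. A feature that the model uses has a **non-zero coefficient almost everywhere**. Hence aggregate LIME is **sound on the data distribution itself**, as soon as this distribution has a density.
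2. We find the **optimal rate** at which a small aggregate value controls the error of removing the feature. It is logarithmic.
3. If the explained instances are perturbed by Gaussian noise, there is a **dimension-free** guarantee, again with the optimal rate.
4. We identify **which design choices matter**. The first result holds without discretization, and for almost all parameters of the sampler in the reference implementation. It fails for the default weights of that implementation.

Section 2 describes the algorithm. Section 3 contains the theorems and Section 4 their consequences. Section 5 gives the idea of the proof, and Section 6 lists remaining questions. Complete proofs are in the supplementary material.

## 2 Aggregate LIME: Outline and notation

### 2.1 Intuition

Let $f:\mathbb R^d\to\mathbb R$ be a measurable model. To explain the prediction at $\xi$, tabular LIME divides each axis into bins and draws new examples. It records, coordinate by coordinate, whether each example lies in the same bin as $\xi$. It then regresses $f$ on these indicators, favoring the examples that are close to $\xi$.

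The coefficient of feature $j$ thus compares two local averages of $f$, one inside the bin of $\xi_j$ and one outside. At a single $\xi$ the two can agree by accident. As $\xi$ moves, the weights move with it and give a new comparison at every point. We ask whether all these comparisons can come out equal.

### 2.2 Implementation choices and notation

**Discretization.** On axis $j$, cut points $q_{j,1}<\dots<q_{j,p-1}$ divide the line into $p\ge2$ intervals, the *bins*. They are usually quantiles, but we allow any choice. We write $B_j(\xi)$ for the bin containing $\xi_j$.

**Sampling and weights.** The new examples $x_1,\dots,x_n$ are i.i.d. $\mathcal N(\mu,\sigma^2 I_d)$. For a bandwidth $\nu>0$, they receive the *Euclidean weights*
$$\pi_i=\exp\left(-\|x_i-\xi\|^2/(2\nu^2)\right).\tag{2.1}$$

**Interpretable model.** Set $z_{i0}=1$ and $z_{ij}=\mathbf 1\{x_{ij}\in B_j(\xi)\}$. LIME returns a minimizer $\hat\beta\in\mathbb R^{d+1}$ of $\sum_i\pi_i(f(x_i)-\beta^\top z_i)^2$.

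**Limit coefficients.** Multiplying the sampling density by the weights and normalizing gives the law
$$Q_\xi=\mathcal N\big(\mu+\rho(\xi-\mu),\,s^2I_d\big),\qquad \rho=\frac{\sigma^2}{\sigma^2+\nu^2},\quad s^2=(1-\rho)\sigma^2 .$$
As $n\to\infty$, the coefficient $\hat\beta_j$ converges to
$$\beta_j(\xi)=\mathbb E_{Q_\xi}\big[f(X)\mid X_j\in B_j(\xi)\big]-\mathbb E_{Q_\xi}\big[f(X)\mid X_j\notin B_j(\xi)\big]\tag{2.2}$$
(Lemma 7.1). Our theorems concern this limit.

**Aggregation.** The explained instances follow a law $P$, which need not be related to the sampler. The *aggregate value* of feature $j$ is
$$\bar\beta_j=\mathbb E_{\xi\sim P}|\beta_j(\xi)| .$$
We write $Q=\int Q_\xi\,dP(\xi)$ for the law of the weighted examples, pooled over all explanations.

**Discarding a feature.** The model *ignores* feature $j$ if $f(x)=g(x_{-j})$ for some $g$ and Lebesgue-almost every $x$. Otherwise it *uses* the feature. The cost of discarding the feature under a law $P'$ is
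$$\mathcal E_j(f,P')=\inf_g\ \mathbb E_{X\sim P'}\big[(f(X)-g(X_{-j}))^2\big].$$

### 2.3 Related work

**Aggregate SHAP.** The closest work is Bhattacharjee et al. (2025). Let $P^*$ be the product of the marginals of $P$. They show that SHAP values vanishing on the support of $P^*$ allow one to discard the feature on that support. For $[0,1]$-valued models, they also show that an aggregate value $\varepsilon$ under $P^*$ gives $\mathcal E_j(f,P^*)\le d^2\varepsilon$. Our guarantees need only $P$, for which no analogous statement about SHAP is true.

**Theory of LIME.** Garreau and von Luxburg (2020a) compute the limit coefficients of linear models. Garreau and von Luxburg (2020b) treat general models and weights, and show that ignored features receive a zero coefficient. Formula (2.2) is a form of their computations, and our main theorem is the converse of their result on ignored features. Agarwal et al. (2021) relate LIME without discretization to smoothed gradients.

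**Inverting Gaussian smoothing.** Logarithmic stability is typical of ill-posed problems (John, 1960). Mossel and Neeman (2015) undo Gaussian smoothing by truncating a Hermite expansion, and Beauchard et al. (2021) control Hermite sums from a subset through Remez inequalities. We use both ideas. The additional obstacle here is that (2.2) is not a convolution, because the bins stay fixed while the Gaussian moves.

## 3 Soundness of the aggregate coefficients

Our main result is a dichotomy. It requires no smoothness of the model.

**Theorem 3.1 (Zero everywhere or almost nowhere).** *Let $f$ be measurable with at most polynomial growth, and let $\mu,\sigma,\nu$ and the bins be arbitrary. If $f$ ignores feature $j$, then $\beta_j(\xi)=0$ for every $\xi$. If $f$ uses feature $j$, then $\beta_j(\xi)\neq0$ for Lebesgue-almost every $\xi$.*

A law that is not singular with respect to Lebesgue measure cannot be carried by a null set. This gives the following.

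**Corollary 3.1 (Soundness on the data).** *Let $f$ be as above and let $P$ be non-singular. Then $\bar\beta_j=0$ if and only if $f$ ignores feature $j$.*

The conclusion holds on all of $\mathbb R^d$, even when $P$ is supported on a tiny ball.

We next consider aggregate values that are small but positive. Some regularity is needed here, because local averages barely detect fast oscillations.

**Theorem 3.2 (Optimal rate for bounded data).** *Let $d\ge2$, and let $P$ have bounded support and a bounded density. There are $C,\varepsilon_0>0$, depending only on $P$ and the parameters of LIME, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(a) Every $L$-Lipschitz $f:\mathbb R^d\to[0,1]$ with $\bar\beta_j\le\varepsilon$ satisfies*
$$\mathcal E_j(f,P)\le C(1+L^2)\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)} .$$

*(b) Some $1$-Lipschitz $f:\mathbb R^d\to[0,1]$ with $\bar\beta_j\le\varepsilon$ satisfies*
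$$\mathcal E_j(f,P)\ge \frac1C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)} .$$

The constant in Theorem 3.2 depends on the dimension. This dependence disappears if we add noise to the instances before explaining them and measure the error under $Q$. The original instances may then have any dependence structure. For example, they may be drawn from a finite training set.

**Theorem 3.3 (Optimal dimension-free rate).** *Let $d\ge2$ and $\tau>0$. Let $P$ be the law of $\xi^0+\tau Z$, where $Z$ is a standard Gaussian vector independent of $\xi^0$ and $\mathbb E(\xi^0_j-\mu_j)^2\le v_0<\infty$. There are $C,\varepsilon_0>0$, depending only on $\sigma,\nu,\tau,v_0$ and $q_{j,p-1}-\mu_j$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(a) Every $L$-Lipschitz $f:\mathbb R^d\to[0,1]$ with $\bar\beta_j\le\varepsilon$ satisfies*
$$\mathcal E_j(f,Q)\le \frac{C(1+L^2)}{\log(1/\varepsilon)} .$$

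*(b) Some $1$-Lipschitz $f:\mathbb R^d\to[0,1]$ with $\bar\beta_j\le\varepsilon$ satisfies $\mathcal E_j(f,Q)\ge 1/(C\log(1/\varepsilon))$.*

The proofs also cover $[0,1]$-valued **tree ensembles** with $T$ axis-parallel splits in total. For these, both upper bounds hold with $1+T$ in place of $1+L^2$ and with the square root of the stated rate. We do not claim optimality in that case.

## 4 Consequences of our main results

**Switching off is exceptional.** Garreau and von Luxburg (2020a) showed that a particular bandwidth can cancel a feature at a particular instance. By Theorem 3.1, no bandwidth cancels a used feature on a set of positive measure. Moreover, (2.2) is real-analytic in $\nu$, and it is non-zero at $\nu=1$ for almost every $\xi$. For each such $\xi$, the cancelling bandwidths are isolated.

**One explanation finds all used features.** Draw a single instance from any density. By Theorem 3.1 and Lemma 7.1, almost surely the set $\{j\ge1:|\hat\beta_j|>n^{-1/3}\}$ equals the set of used features for all large $n$. Also, since (2.2) is linear in $f$, the explanations on any set of positive measure **determine the model up to an additive constant**, almost everywhere.

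**Locally inactive features.** Amoukou and Brunel (2025) study piecewise linear models such as
$$f(x)=(x_1+x_2)\mathbf 1\{x_6\le0\}+(x_3+x_4)\mathbf 1\{x_6>0\}.$$
They prove that Shapley values can credit $x_3$ in the region where it is inactive. For LIME they give experimental evidence and leave the corresponding theorem to further work. In our setting, Theorem 3.1 provides it for every such model and every bandwidth. A feature that is active on one piece has a non-zero, though possibly small, coefficient almost everywhere on all other pieces.

**Attacks away from the data.** In the attack of Slack et al. (2020), a classifier is kept on the data and rewritten elsewhere. Such an attack cannot push the aggregate value arbitrarily close to zero.

**Corollary 4.1 (A floor for off-support attacks).** *Let $P$ be non-singular and let $\mathcal X\subset\mathbb R^d$ be measurable. Suppose that the measurable function $f_0:\mathcal X\to[0,1]$ does not agree almost everywhere on $\mathcal X$ with a function of $x_{-j}$. Then the infimum of $\bar\beta_j$ over all measurable extensions $f:\mathbb R^d\to[0,1]$ of $f_0$ is positive.*

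For SHAP this infimum can be zero, by the counterexample of Bhattacharjee et al. (2025). The floor for LIME may be very low, so we do not propose it as a practical defense.

**Size of a safe threshold.** Our lower bounds are a warning for practice. To guarantee a removal error of at most $\delta$ for all $1$-Lipschitz models, the threshold on $\bar\beta_j$ must be **exponentially small in $1/\delta$**.

We close this section with the limits of our results.

**Choice of the weights.** The reference implementation of LIME uses weights that depend only on $z_i$. With these weights, **soundness fails for every $P$**. Indeed, take $f(x)=u(x_j)$, where $u$ is non-constant and has the same conditional mean on every bin. Weighting does not change these means, so (2.2) vanishes at every $\xi$. On the other hand, if we keep the Euclidean weights and regress on $x_i$ without discretizing, all three theorems remain true (Section 12).

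**Sampling strategy.** Theorem 3.1 does not hold for all samplers. Take $d=1$, the bins $[-1,0)$ and $[0,1]$, and a sampling density proportional to $e^{x^2/(2\nu^2)}$ on $[-1,1]$. The weighted conditional laws on the two bins are translates of each other. Hence $f(x)=\cos(2\pi x)$ has coefficient zero everywhere.

The reference implementation divides each side of a bounded box into $p$ bins. Independently for each coordinate $k$, it picks a bin $b$ uniformly and draws from $\mathcal N(\mu_{k,b},\sigma_{k,b}^2)$ truncated to that bin (Garreau and von Luxburg, 2020b). For this sampler, failure is exceptional.

**Proposition 4.1 (Truncated Gaussian sampling).** *Use this sampler with the weights (2.1), and fix the bins, the bandwidth and the $\sigma_{k,b}$. For almost every $(\mu_{j,1},\dots,\mu_{j,p})\in\mathbb R^p$, the dichotomy of Theorem 3.1 holds on the box for all bounded measurable $f$.*

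**The reference law in Theorem 3.3.** One cannot replace $Q$ by $P$ and keep a dimension-free constant. If $P=\mathcal N(\mu,\sigma^2I_d)$, then $Q=\mathcal N(\mu,(1-\rho+\rho^2)\sigma^2I_d)$. In high dimension these laws concentrate on different spheres (Remark 11.1).

## 5 Proof of Theorem 3.1

This section describes the argument informally.

**Outline.** Rescale so that $Q_\xi=\mathcal N(m,I_d)$ with $m=\rho\xi$. Up to a positive factor, $\beta_j(\xi)$ is the covariance of $f(X)$ and $\mathbf 1\{X_j\in B\}$ under this law, where $B=B_j(\xi)$. For fixed $B$, the covariance is an entire function of $m$. If it vanishes on a set of positive measure, it vanishes for all complex $m$. Expanding in the other coordinates reduces the problem to a function $g$ of one variable.

**An identity between transforms.** Zero covariance means that conditioning on $B$ does not change the mean of $g$. Thus the Gaussian smoothing $Wg$ satisfies
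$$Wg(\zeta)=\frac{\int_B g(x)e^{\zeta x-x^2/2}\,dx}{\int_B e^{\zeta x-x^2/2}\,dx},\tag{5.1}$$
and the same holds with the complement of $B$. The left side is entire, but a priori it can grow like $e^{|\zeta|^2/2}$.

**Right-hand side of Eq. (5.1).** For a bounded bin, both integrals are governed by the same endpoint, so their exponential growth cancels. For a half-line we use $B$ in one half-plane and its complement in the other, as in the Wiener–Hopf method. We then find large squares that avoid the zeros of the denominator and on which the ratio has bounded average.

**Concluding the proof.** By Cauchy's formula $Wg$ is bounded, and by Liouville's theorem it is constant. Hence $g$ is constant.

For Theorems 3.2 and 3.3, we show that (5.1) holds approximately on a disc of radius of order $R$. This bounds the squared Hermite coefficients up to degree of order $R^2$ by a total of order $R^{-2}$. The rates reflect how large $R$ can be for a given $\varepsilon$.

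## 6 Conclusion and future directions

With Gaussian sampling and Euclidean weights, LIME cannot give a used feature a zero coefficient on a set of positive measure. It therefore has a soundness property that SHAP lacks. The same rigidity prevents its explanations from being exactly local, and small aggregate values carry only logarithmic guarantees.

We have not treated the feature selection step of LIME, nor text and image data. It would also be useful to find the optimal rate for tree ensembles, and to identify model classes for which the rate is polynomial.

## References

S. Agarwal, S. Jabbari, C. Agarwal, S. Upadhyay, Z. S. Wu, and H. Lakkaraju. Towards the unification and robustness of perturbation and gradient based explanations. In *ICML*, 2021.

S. I. Amoukou and N. J-B. Brunel. Regional explanations: Bridging local and global variable importance. In *NeurIPS*, 2025. arXiv:2604.11223.

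K. Beauchard, P. Jaming, and K. Pravda-Starov. Spectral estimates for finite combinations of Hermite functions and null-controllability of hypoelliptic quadratic equations. *Studia Mathematica*, 260, 2021.

R. Bhattacharjee, K. Frohnapfel, and U. von Luxburg. How to safely discard features based on aggregate SHAP values. In *COLT*, 2025. arXiv:2503.23111.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

D. Garreau and U. von Luxburg. Explaining the explainer: A first theoretical analysis of LIME. In *AISTATS*, 2020a.

D. Garreau and U. von Luxburg. Looking deeper into tabular LIME. arXiv:2008.11092, 2020b.

F. John. Continuous dependence on data for solutions of partial differential equations with a prescribed bound. *Communications on Pure and Applied Mathematics*, 13, 1960.

S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.

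E. Mossel and J. Neeman. Robust dimension free isoperimetry in Gaussian space. *Annals of Probability*, 43, 2015.

M. T. Ribeiro, S. Singh, and C. Guestrin. "Why should I trust you?" Explaining the predictions of any classifier. In *SIGKDD*, 2016.

D. Slack, S. Hilgard, E. Jia, S. Singh, and H. Lakkaraju. Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. In *AIES*, 2020.

I. van der Linden, H. Haned, and E. Kanoulas. Global aggregations of local explanations for black box models. arXiv:1907.03039, 2019.

---

# Supplementary material

Section 7 fixes the setting. Section 8 proves the central one-dimensional estimate, from which Section 9 derives Theorem 3.1. Sections 10 and 11 prove the upper and lower bounds, and Section 12 treats other versions of LIME. Two technical lemmas are deferred to Section 13.

## 7 Setting

We first derive (2.2), following the argument of Garreau and von Luxburg (2020a,b).

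**Lemma 7.1 (Limit coefficients).** *Suppose that the examples have independent coordinates, that every bin has positive probability, and that $f(x_i)$ has finite variance. Suppose that the weight is a product of bounded positive functions of single coordinates, and let $Q_\xi$ be the normalized weighted law. Then, almost surely,*
$$\hat\beta_j-\beta_j(\xi)=O\big(\sqrt{\log\log n/n}\big).$$

*Proof.* The normal equations read $\hat\Sigma\hat\beta=\hat\Gamma$, where $\hat\Sigma=\frac1n\sum_i\pi_iz_iz_i^\top$ and $\hat\Gamma=\frac1n\sum_i\pi_iz_if(x_i)$. Their expectations are $\Sigma=\mathbb E[\pi_1]\,\mathbb E_{Q_\xi}[zz^\top]$ and $\Gamma=\mathbb E[\pi_1]\,\mathbb E_{Q_\xi}[zf]$.

Since $Q_\xi$ is a product law, the $d$ bin indicators are independent and non-constant under it. Hence $\Sigma$ is invertible, and coordinate $j$ of $\Sigma^{-1}\Gamma$ equals $\operatorname{Cov}_{Q_\xi}(f,z_j)/\operatorname{Var}_{Q_\xi}(z_j)$, which is (2.2). The rate follows from the law of the iterated logarithm, because $(\Sigma,\Gamma)\mapsto\Sigma^{-1}\Gamma$ is locally Lipschitz. ∎

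**Normalization.** We take $j=1$ and write $x=(x_1,x')$. After the change of variables $x\mapsto(x-\mu)/s$, we may assume $\mu=0$ and $s=1$. Then $Q_\xi=\mathcal N(\rho\xi,I_d)$. This change multiplies Lipschitz constants by $s$. The letters $C,c$ denote positive constants that may change from line to line.

**Gaussian smoothing.** For $f$ of polynomial growth, define the entire function
$$Wf(\zeta)=(2\pi)^{-d/2}\int f(x)\exp\Big(-\tfrac12\sum_k(x_k-\zeta_k)^2\Big)dx,\qquad\zeta\in\mathbb C^d .$$
Let $h_\kappa=\mathrm{He}_\kappa/\sqrt{\kappa!}$ be the Hermite polynomials, an orthonormal basis for the standard Gaussian law. For real $m$ and standard Gaussian $Z$,
$$\partial^\kappa Wf(m)=\sqrt{\kappa!}\;\mathbb E[f(m+Z)h_\kappa(Z)].\tag{7.1}$$

**The covariance transform.** For an interval $B$, write $\mathbf 1_B$ for the function $x\mapsto\mathbf 1\{x_1\in B\}$, and set
$$H_Bf=W(f\mathbf 1_B)-W\mathbf 1_B\cdot Wf .$$
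We use the same notation in dimension one. For real $m$, $H_Bf(m)$ is the covariance of $f$ and $\mathbf 1_B$ under $\mathcal N(m,I_d)$. Therefore
$$|H_Bf(\rho\xi)|\le|\beta_1(\xi)|\qquad\text{whenever }B=B_1(\xi).\tag{7.2}$$
If $|f|\le1$, then $|Wf(\zeta)|\le e^{\|\operatorname{Im}\zeta\|^2/2}$. In that case
$$|H_Bf(\zeta)|\le2e^{\|\zeta\|^2}\ \text{ on }\mathbb C^d,\qquad |H_Bf|\le1\ \text{ on }\mathbb R^d.\tag{7.3}$$

Finally, let $U$ be standard Gaussian in $\mathbb R^{d-1}$ and put $g_\kappa(x_1)=\mathbb E[f(x_1,U)h_\kappa(U)]$. Since $W\mathbf 1_B$ depends only on $\zeta_1$, (7.1) gives
$$\partial^\kappa_{\zeta'}H_Bf(\zeta_1,0)=\sqrt{\kappa!}\;H_Bg_\kappa(\zeta_1).\tag{7.4}$$

## 8 The one-dimensional estimate

In this section $B$ is a bin, $g:\mathbb R\to\mathbb R$ has polynomial growth, and
$$M=\sup_x|g(x)|e^{-x^2/4},\qquad w(x)=e^{-x^2/2}.$$
Write $\zeta=t+iy$. For each $t$ we choose an interval $D_t\in\{B,\mathbb R\setminus B\}$ and an endpoint $q_t$ of it.

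- If $B$ is bounded, let $D_t=B$. Let $q_t$ be its right endpoint for $t\ge0$ and its left endpoint for $t<0$.
- If $B$ is a half-line with endpoint $q$, let $q_t=q$. Let $D_t$ be the left half-line for $t\ge0$ and the right half-line for $t<0$.

In both cases
$$|e^{\zeta(x-q_t)}|=e^{-|t||x-q_t|}\le1\qquad\text{for }x\in D_t.\tag{8.1}$$
Define
$$A_g(\zeta)=\int_{D_t}g(x)w(x)e^{\zeta(x-q_t)}\,dx,$$
and write $A_1$ when $g\equiv1$. Let $\mathcal C_r$ be the boundary of the square $\{|t|\le r,\ |y|\le r\}$.

**Lemma 8.1 (Good contours).** *There are $C$ and $R_0\ge1$, depending only on $B$, such that for every $R\ge R_0$ some $r\in[2R,4R]$ satisfies*
$$\inf_{\mathcal C_r}|A_1|\ge\frac1{CR},\qquad\int_{\mathcal C_r}|A_g|\,|d\zeta|\le CM .$$
*If $B$ is bounded, the same holds for any $w$ that is positive and $C^2$ on the closure of $B$, with constants depending also on $w$.*

*Proof.* **The denominator.** Integrate by parts twice. By (8.1), and since $w'$ is bounded and $w''$ is integrable on $D_t$,
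$$\zeta A_1(\zeta)=\big[w(x)e^{\zeta(x-q_t)}\big]_{\inf D_t}^{\sup D_t}+O(1/|\zeta|).$$
If $B$ is a half-line, the bracket equals $\pm w(q)$, and we call every $r$ admissible.

Suppose that $B$ has finite length $\delta$, and let $q_t'$ be its other endpoint. Up to sign, the real part of the bracket is
$$w(q_t)-w(q_t')e^{-|t|\delta}\cos(\delta y).$$
This is at least $w(q_t)/2$ if $\cos(\delta y)\le0$, and also if $|t|$ is large. Call $r$ admissible if $\cos(\delta r)\le0$. The first condition then holds on the horizontal sides of $\mathcal C_r$. For large $r$, the second holds on the vertical sides.

For $r\in[2R,4R]$ we have $2R\le|\zeta|\le6R$ on $\mathcal C_r$. So for large $R$, every admissible $r\in[2R,4R]$ satisfies the first claim. These values of $r$ form a set of measure at least $R/2$.

**The numerator.** For fixed $t$, Plancherel's identity gives
$$\int_{\mathbb R}|A_g(t+iy)|^2dy=2\pi\int_{D_t}g^2w^2e^{-2|t||x-q_t|}dx\le\frac{CM^2}{1+|t|}.$$
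By the Cauchy–Schwarz inequality in $y$,
$$\int_0^{4R}\!\int_{\mathcal C_r}|A_g|\,|d\zeta|\,dr=\iint_{[-4R,4R]^2}|A_g|\,dy\,dt\le CM\sqrt R\int_{-4R}^{4R}\frac{dt}{\sqrt{1+|t|}}\le CMR .$$
Hence some admissible $r\in[2R,4R]$ satisfies the second claim. ∎

We can now bound the smoothed function in terms of the covariance.

**Proposition 8.1 (Control of $Wg$).** *There are $C$ and $R_0\ge1$, depending only on $B$, such that for all $R\ge R_0$,*
$$\sup_{|\zeta|\le R}|Wg(\zeta)|\le C\Big(M+e^{9R^2}\sup_{|\zeta|\le6R}|H_Bg(\zeta)|\Big).$$

*Proof.* We have $H_{\mathbb R\setminus B}\,g=-H_Bg$, and therefore $W\mathbf 1_{D_t}\cdot Wg=W(g\mathbf 1_{D_t})\pm H_Bg$. Multiplying by $\sqrt{2\pi}\,e^{\zeta^2/2-\zeta q_t}$ gives
$$A_1(\zeta)\,Wg(\zeta)=A_g(\zeta)\pm\sqrt{2\pi}\,e^{\zeta^2/2-\zeta q_t}H_Bg(\zeta).$$
The contour of Lemma 8.1 has length at most $32R$, and the exponential factor has modulus at most $e^{8R^2+CR}$ on it. Consequently
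$$\int_{\mathcal C_r}|Wg|\,|d\zeta|\le CR\Big(M+e^{9R^2}\sup_{|\zeta|\le6R}|H_Bg|\Big).$$
The function $Wg$ is entire, and the disc $|\zeta|\le R$ is at distance at least $R$ from $\mathcal C_r$. Cauchy's integral formula finishes the proof. ∎

## 9 Proof of the main result

*Proof of Theorem 3.1.* If $f$ ignores the first feature, the two means in (2.2) agree, because $Q_\xi$ is a product law with a density.

Conversely, suppose that $\beta_1$ vanishes on a set of positive measure. For some bin $B$, the part of this set where $\xi_1\in B$ has positive measure. By (7.2), the entire function $H_Bf$ vanishes on a subset of $\mathbb R^d$ of positive measure, so it vanishes identically. By (7.4), $H_Bg_\kappa\equiv0$ for every $\kappa$.

Each $g_\kappa$ has polynomial growth. Proposition 8.1 bounds $Wg_\kappa$ on discs of every radius by the same constant, so $Wg_\kappa$ is constant by Liouville's theorem. By (7.1),
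$$\mathbb E[f(Z_1,U)h_k(Z_1)h_\kappa(U)]=0\qquad\text{for all }k\ge1\text{ and all }\kappa,$$
where $(Z_1,U)$ is standard Gaussian. The Hermite expansion of $f$ thus contains no term involving $x_1$, and $f$ ignores the first feature. ∎

*Proof of Corollary 4.1.* Suppose that the aggregate values of a sequence of extensions tend to zero. A subsequence converges weak-$*$ in $L^\infty(\mathbb R^d)$. Its limit $f$ takes values in $[0,1]$ and equals $f_0$ almost everywhere on $\mathcal X$.

For fixed $\xi$, (2.2) integrates the model against an integrable function. The coefficients along the subsequence therefore converge pointwise to those of $f$. By Fatou's lemma, $f$ has aggregate value zero. Corollary 3.1 shows that $f$ ignores the feature, which contradicts the assumption on $f_0$. ∎

## 10 Upper bounds

Here $f$ takes values in $[0,1]$. Put $\omega_N=(1+L^2)/N$ if $f$ is $L$-Lipschitz. Put $\omega_N=(1+T)/\sqrt N$ if $f$ is constant on each cell cut out by $T$ axis-parallel hyperplanes, which covers tree ensembles. We compare $f$ with
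$$\bar f(x')=\mathbb E f(Z_1,x'),\qquad Z_1\sim\mathcal N(0,1).$$

### 10.1 Control of the removal error

Fix a bin $B$, a vector $a\in\mathbb R^{d-1}$, a number $b\ge1$, and an integer $N\ge2$ such that $R:=\sqrt{8N}\ge R_0$. Let $(Z_1,U)$ be standard Gaussian. For a real polynomial $h$ of degree at most $N$ with $\mathbb E h(U)^2=1$, set
$$g_h(x_1)=\mathbb E[f(x_1,a+bU)h(U)].$$
By the Cauchy–Schwarz inequality, $|g_h|\le1$. Define
$$\eta=\sup_h\ \sup_{|\zeta|\le6R}|H_Bg_h(\zeta)| .$$

**Proposition 10.1 (Removal error).** *Let $|t|\le R/2$ and $X=(t+Z_1,a+bU)$. With $C$ depending only on $B$,*
$$\mathbb E\big[(f(X)-\bar f(X'))^2\big]\le C\big(1+e^{18R^2}\eta^2\big)\frac{1+t^2}N+4b^2\omega_N .$$

*Proof.* By Proposition 8.1, $|Wg_h|\le\Lambda:=C(1+e^{9R^2}\eta)$ on the disc of radius $R$, for every $h$. Regard $\Delta=f(X)-\bar f(X')$ as a function of $(Z_1,U)$. The Schwarz lemma gives
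$$\big(\mathbb E[\Delta\,h(U)]\big)^2=\big(Wg_h(t)-Wg_h(0)\big)^2\le\frac{4\Lambda^2t^2}{R^2}\le\frac{\Lambda^2t^2}N .$$
For $1\le k\le N$, we use (7.1), Cauchy's estimate on the disc of radius $R/2$ around $t$, and the inequality $k!\le N^{k-1}$. This gives
$$\big(\mathbb E[\Delta\,h_k(Z_1)h(U)]\big)^2=\frac{\big((Wg_h)^{(k)}(t)\big)^2}{k!}\le\frac{\Lambda^2k!}{(2N)^k}\le\frac{\Lambda^2}{2^kN}.$$
For each $k\ge0$, the supremum of the left side over $h$ equals $\sum_{|\kappa|\le N}(\mathbb E[\Delta\,h_k(Z_1)h_\kappa(U)])^2$. Summing over $k$, the Hermite coefficients of $\Delta$ of degree at most $N$ have squared sum at most $\Lambda^2(1+t^2)/N$.

We have $|\Delta|\le1$. Moreover, $\Delta$ is either $2bL$-Lipschitz or constant on the cells of $T$ axis-parallel hyperplanes. By Lemma 13.2, the remaining coefficients contribute at most $4b^2\omega_N$. ∎

### 10.2 Proof of Theorem 3.2(a)

There are a bin $B$ and a bounded set $K_0\subset\{\xi_1\in B\}$ of positive measure on which the density of $P$ is at least some $c>0$. With $K=\rho K_0$, (7.2) gives $\int_K|H_Bf|\le C\varepsilon$. By (7.3), we can apply Lemma 13.1 with $\ell=1$ and $S=6\sqrt d\,R$:
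$$\sup_{\|\zeta\|\le S}|H_Bf(\zeta)|\le(CR)^{CR^2}\varepsilon+e^{-36R^2}.\tag{10.1}$$

Take $a=0$ and $b=1$, and expand $H_Bf(\zeta_1,\zeta')=\sum_\kappa F_\kappa(\zeta_1)\zeta'^{\,\kappa}$. If $h=\sum_{|\kappa|\le N}c_\kappa h_\kappa$ with $\sum c_\kappa^2=1$, then (7.4) gives $H_Bg_h=\sum c_\kappa\sqrt{\kappa!}\,F_\kappa$. Since $\kappa!\le N^{|\kappa|}$ for $|\kappa|\le N$,
$$|H_Bg_h(\zeta_1)|^2\le\sum_\kappa N^{|\kappa|}|F_\kappa(\zeta_1)|^2 .$$
By Parseval's identity, the right side is the mean of $|H_Bf(\zeta_1,\cdot)|^2$ over the torus $|\zeta_2|=\dots=|\zeta_d|=\sqrt N$. For $|\zeta_1|\le6R$, these points lie in the ball of radius $S$. Hence $\eta$ is bounded by the right side of (10.1), and for some $C_1\ge1$,
$$e^{9R^2}\eta\le e^{C_1N\log N}\varepsilon+1 .$$

Choose
$$N=\left\lfloor\frac{\log(1/\varepsilon)}{C_1\log\log(1/\varepsilon)}\right\rfloor .$$
For small $\varepsilon$ we have $N\ge2$, $R\ge R_0$ and $e^{9R^2}\eta\le2$. Proposition 10.1 with $t=0$ bounds the mean of $(f-\bar f)^2$ under $\mathcal N(0,I_d)$ by $C\omega_N$. Finally, $P$ has a bounded density with respect to $\mathcal N(0,I_d)$, so $\mathcal E_1(f,P)\le C\omega_N$. ∎

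### 10.3 Proof of Theorem 3.3(a)

All constants in this proof depend only on the quantities listed in the theorem. Let $B$ be the last bin, with left endpoint $q$, and assume $R\ge\max(R_0,|q|)$. Set $\lambda=\rho\tau$ and $m^0=\rho\xi^0$. A draw from $Q$ can be written
$$X=m+Y,\qquad m=\rho\xi=m^0+\lambda V,$$
where $V,Y$ are standard Gaussian vectors and $\xi^0,V,Y$ are independent.

Condition on $\xi^0$, and put
$$a=(m^0)',\qquad b=\sqrt{1+\lambda^2},\qquad U=(\lambda V'+Y')/b .$$
Given also $m_1=t$, the vector $X$ has the form required in Proposition 10.1.

**Smallness on an interval.** Let $\varepsilon(\xi^0)=\mathbb E[\,|\beta_1(\xi)|\mid\xi^0]$, so that $\mathbb E\,\varepsilon(\xi^0)\le\varepsilon$. Suppose that $|m^0_1|\le R$. On $[R,2R]$, the conditional density of $m_1$ is then at least $e^{-CR^2}$. Also, $m_1\ge R$ implies $\xi_1\in B$. By (7.2),
$$\int_R^{2R}\mathbb E\,|H_Bf(t,a+\lambda V')|\,dt\le e^{CR^2}\varepsilon(\xi^0).\tag{10.2}$$

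**Reduction to one dimension.** The vectors $V'$ and $U$ have coordinatewise correlation $\vartheta=\lambda/b$. Mehler's formula gives $\mathbb E[h_\kappa(V')\mid U]=\vartheta^{|\kappa|}h_\kappa(U)$. For $h=\sum c_\kappa h_\kappa$, let $\tilde h=\sum c_\kappa\vartheta^{-|\kappa|}h_\kappa$. Then $\mathbb E\,\tilde h(V')^2\le\vartheta^{-2N}$ and
$$g_h(x_1)=\mathbb E\big[f(x_1,a+\lambda V'+Y')\,\tilde h(V')\big].$$
By Fubini's theorem, $H_Bg_h(t)=\mathbb E[H_Bf(t,a+\lambda V')\,\tilde h(V')]$ for real $t$. Since $|H_Bf|\le1$ on $\mathbb R^d$, the Cauchy–Schwarz inequality yields
$$|H_Bg_h(t)|^2\le\vartheta^{-2N}\,\mathbb E\,|H_Bf(t,a+\lambda V')| .$$
Together with (10.2), this gives $\int_1^2|H_Bg_h(Rx)|\,dx\le e^{CR^2}\sqrt{\varepsilon(\xi^0)}$.

Since $|g_h|\le1$, (7.3) lets us apply Lemma 13.1 in dimension one, with $K=[1,2]$, $\ell=R$ and $S=6R$. We obtain $\eta\le e^{CR^2}\sqrt{\varepsilon(\xi^0)}+e^{-36R^2}$. Hence, for some $C_2$,
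$$e^{18R^2}\eta^2\le e^{C_2N}\varepsilon(\xi^0)+1 .$$

**Conclusion.** On the event $\{|m_1^0|\le R,\ |m_1|\le R/2\}$ we apply Proposition 10.1, noting that $(1+m_1^2)/N\le3$ there. The complementary event has probability at most $C/N$ by Chebyshev's inequality, and the squared error is always at most one. Since $\mathbb E\,m_1^2\le C$, averaging gives
$$\mathbb E_Q\big[(f-\bar f)^2\big]\le C\omega_N+Ce^{C_2N}\varepsilon .$$
Take $N=\lfloor\log(1/\varepsilon)/(2C_2)\rfloor$. For small $\varepsilon$, the conditions on $N$ and $R$ hold, and the last term is at most $C\sqrt\varepsilon\le C/N$. ∎

## 11 Lower bounds

Both constructions multiply the first feature by an oscillation in the second. Let $k\ge1$, and let $v$ satisfy $|v|\le C$ and $|v'|\le Ck$ with an absolute constant $C$. Set
$$f(x)=\frac12+\frac ck\sin(x_1)\,v(x_2).$$
For a small $c\le1/2$ depending only on $s$, this model takes values in $[0,1]$ and is $1$-Lipschitz in the original coordinates. By (2.2) and independence,
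$$|\beta_1(\xi)|\le|Wv(\rho\xi_2)|.\tag{11.1}$$

*Proof of Theorem 3.3(b).* Take $v(x)=\sin(kx)$ with $k=\sqrt{2\log(1/\varepsilon)}$. Then $Wv(t)=e^{-k^2/2}\sin(kt)$, so $\bar\beta_1\le\varepsilon$. Under every $Q_\xi$,
$$\operatorname{Var}(\sin X_1)\ge\tfrac12-\tfrac12e^{-2}-e^{-1}>0,\qquad\mathbb E\sin^2(kX_2)\ge\tfrac12-\tfrac12e^{-2}.$$
Thus $\mathcal E_1(f,Q_\xi)\ge c/k^2$ uniformly in $\xi$. The claim follows from $\mathcal E_1(f,Q)\ge\int\mathcal E_1(f,Q_\xi)\,dP(\xi)$. ∎

*Proof of Theorem 3.2(b).* Let $N\ge2$ be even, let $k=\sqrt{N+1/2}$, and set
$$\psi(y)=\frac{\mathrm{He}_N(y)e^{-y^2/4}}{\mathrm{He}_N(0)},\qquad v(x)=\psi(2x)e^{-x^2/2}.$$
The Hermite function $\psi$ solves $\psi''+(k^2-y^2/4)\psi=0$, with $\psi(0)=1$ and $\psi'(0)=0$.

**Regularity.** We use Sonin's energy argument. The function $\Theta=\psi'^2+(k^2-y^2/4)\psi^2$ has derivative $-y\psi^2/2$, so $\Theta\le\Theta(0)=k^2$. Since $\psi'$ vanishes at infinity, $|\psi'|$ attains its maximum at a zero of $\psi''$. At such a point $\psi'^2=\Theta$, so $|\psi'|\le k$ everywhere.

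For $|y|\le k$, the bound on $\Theta$ gives $\psi^2\le4/3$. For $|y|\ge k$, we have $|\psi(y)|\le1+k|y|\le1+y^2$. Hence $|\psi(y)|\le2+y^2$ everywhere, and $v$ satisfies the required bounds.

**The aggregate value.** The identity $\mathbb E[\mathrm{He}_N(Z_1)e^{uZ_1}]=u^Ne^{u^2/2}$ gives
$$Wv(t)=\frac{(t/2)^Ne^{-3t^2/8}}{2\,\mathrm{He}_N(0)} .$$
Moreover, $|\mathrm{He}_N(0)|=(N-1)!!\ge(N/2)!\ge(N/(2e))^{N/2}$. As $P$ has bounded support, (11.1) yields $\bar\beta_1\le(C/\sqrt N)^N$. For small $\varepsilon$, this is at most $\varepsilon$ when
$$N=2\left\lceil\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right\rceil .$$

**The removal error.** Variation of constants gives
$$\psi(y)=\cos(ky)+\frac1{4k}\int_0^y\sin(k(y-u))\,u^2\psi(u)\,du=\cos(ky)+O(1/k),$$
uniformly on bounded sets. So $v(x)^2=\frac12e^{-x^2}(1+\cos 4kx)+O(1/k)$ on bounded sets. We also have
$$\mathcal E_1(f,P)=\frac{c^2}{k^2}\,\mathbb E_P\big[\operatorname{Var}(\sin\xi_1\mid\xi')\,v(\xi_2)^2\big].$$
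By the Riemann–Lebesgue lemma, the expectation tends to $\frac12\mathbb E_P[\operatorname{Var}(\sin\xi_1\mid\xi')e^{-\xi_2^2}]$ as $N\to\infty$. This limit is positive because $P$ has a density. Hence $\mathcal E_1(f,P)\ge c/N$ for large $N$. ∎

**Remark 11.1.** Let $P=\mathcal N(0,\sigma^2I_d)$. The norm $\|x'\|$ concentrates near $\sigma\sqrt{d-1}$ under $P$, and near $\sigma\sqrt{(1-\rho+\rho^2)(d-1)}$ under $Q$. Let $\chi$ rise linearly from $0$ to $1$ on a unit interval halfway between these radii, and take $f(x)=\frac12+c\sin(x_1)\chi(\|x'\|)$. As $d\to\infty$, we have $\bar\beta_1\le\mathbb E_Q\chi(\|X'\|)\to0$, whereas $\mathcal E_1(f,P)\to c^2\operatorname{Var}_P(\sin\xi_1)>0$. So no dimension-free bound holds under $P$.

## 12 Other versions of LIME

### 12.1 No discretization

If we regress on $(1,x_i)$, the argument of Lemma 7.1 gives $\beta_1(\xi)=\operatorname{Cov}_{Q_\xi}(f,X_1)=\partial_1Wf(\rho\xi)$. Replace $H_Bf$ by $\partial_1Wf$ throughout. Properties (7.2) and (7.4) are immediate. For $|f|\le1$, we have
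$$|\partial_1Wf(\zeta)|\le(1+\|\operatorname{Im}\zeta\|)e^{\|\operatorname{Im}\zeta\|^2/2},$$
which gives (7.3). Proposition 8.1 follows from $|Wg(0)|\le CM$ by integrating $(Wg)'$. The bound (11.1) also remains true. The proofs in Sections 9 to 11 then apply without further change.

### 12.2 Proof of Proposition 4.1

We work in the original coordinates. Let $w_k$ be the sampling density of coordinate $k$ multiplied by $e^{-x^2/(2\nu^2)}$. Then $Q_\xi$ has density proportional to $e^{\theta\cdot x}\prod_kw_k(x_k)$, where $\theta=\xi/\nu^2$. Lemma 7.1 applies, so ignored features have coefficient zero.

Let $I$ be the first side of the box. For $D\subset I$, write
$$\mathcal L_Dg(\zeta)=\int_Dg(x)w_1(x)e^{\zeta x}dx .$$

**Generic parameters.** We claim that, for almost all parameters and every bin $B$, the functions $\mathcal L_B1$ and $\mathcal L_I1$ have no common zero. Fix $B$ and another bin $B^*$, with parameters $\mu^*,\sigma^*$. Fix all parameters except $\mu^*$. The function $\mathcal L_B1$ does not depend on $\mu^*$ and has countably many zeros. For such a zero $\zeta_0$, the equation $\mathcal L_I1(\zeta_0)=0$ has the form
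$$\int_{B^*}\big(c_0+e^{\zeta_0x-x^2/(2\nu^2)}\big)\,e^{-x^2/(2\sigma^{*2})}\,e^{\mu^*x/\sigma^{*2}}\,dx=0,$$
where $c_0\in\mathbb C$ does not depend on $\mu^*$. The left side is the Laplace transform of a non-zero function, so there are only countably many solutions $\mu^*$. The exceptional set of parameters is the projection of a closed set, hence measurable. Fubini's theorem proves the claim.

**The dichotomy.** Fix parameters as in the claim. Suppose that $\beta_1$ vanishes on a set of positive measure, on which we may assume $\xi_1\in B$. The function
$$\theta\mapsto\int f(x)\big(\mathbf 1_B(x)\,\mathcal L_I1(\theta_1)-\mathcal L_B1(\theta_1)\big)e^{\theta\cdot x}\prod_kw_k(x_k)\,dx$$
is entire, and for $\xi_1\in B$ it is a positive multiple of $\beta_1(\xi)$. It therefore vanishes identically. Differentiating in $\theta'$ at zero shows that each of the bounded functions
$$g(x_1)=\int f(x_1,x')\,x'^{\,\kappa}\prod_{k\ge2}w_k(x_k)\,dx'$$
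satisfies $\mathcal L_I1\cdot\mathcal L_Bg=\mathcal L_B1\cdot\mathcal L_Ig$. Since the denominators have no common zero,
$$F=\frac{\mathcal L_Bg}{\mathcal L_B1}=\frac{\mathcal L_Ig}{\mathcal L_I1}$$
defines an entire function. It equals $A_g/A_1$ in Lemma 8.1 with $w=w_1$. That lemma and Cauchy's formula show that $F$ is bounded, so $F$ is a constant $c_1$. Then $\mathcal L_I(g-c_1)\equiv0$, and $g=c_1$ almost everywhere on $I$.

It follows that, for almost every pair $(x_1,\tilde x_1)\in I^2$, all moments of $(f(x_1,\cdot)-f(\tilde x_1,\cdot))\prod_{k\ge2}w_k$ vanish. By the Weierstrass approximation theorem, this function is zero almost everywhere. Hence $f$ ignores the first feature on the box. ∎

## 13 Technical lemmas

### 13.1 Propagation of smallness

We use the following inequality of Brudnyi and Ganzburg (1973). If $\mathcal V\subset\mathbb R^d$ is a convex body, $E\subset\mathcal V$ has positive measure, and $\Pi$ is a real polynomial of degree at most $J$, then
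$$\sup_{\mathcal V}|\Pi|\le\big(4d\,|\mathcal V|/|E|\big)^J\sup_E|\Pi| .\tag{13.1}$$

**Lemma 13.1 (From a real set to a complex ball).** *Let $K\subset\mathbb R^d$ be bounded and of positive measure. There is $C$, depending only on $K$, with the following property. If $F$ is entire, real on $\mathbb R^d$, and satisfies $|F(\zeta)|\le2e^{\|\zeta\|^2}$, then for all $1\le\ell\le S$,*
$$\sup_{\|\zeta\|\le S}|F(\zeta)|\le(CS/\ell)^{CS^2}\int_K|F(\ell x)|\,dx+e^{-S^2}.$$

*Proof.* Let $K$ lie in the centered ball of radius $b_0\ge1$, and write $\operatorname{av}_K$ for the mean over $K$. We first show that there is $C_0\ge1$ such that
$$\sup_{\|\zeta\|\le u}|\Pi(\zeta)|\le(C_0u)^J\operatorname{av}_K|\Pi|\tag{13.2}$$
for all $u\ge1$, all $J\ge1$ and all real polynomials $\Pi$ of degree at most $J$.

By Markov's inequality, $|\Pi|\le2\operatorname{av}_K|\Pi|$ on at least half of $K$. So (13.1) bounds $|\Pi|$ on $[-b_0,b_0]^d$ by $C^J\operatorname{av}_K|\Pi|$. Expand $\Pi(b_0\,\cdot)$ in products of Chebyshev polynomials, of total degree at most $J$. There are at most $2^{dJ}$ terms, and each coefficient is at most $2^d$ times the supremum on the cube. The Chebyshev polynomial of degree $k$ has modulus at most $(1+2|\zeta|)^k$ on $\mathbb C$. This proves (13.2).

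Now let $F_J$ be the Taylor polynomial of $F$ of degree $J$ at the origin. Cauchy's estimates on complex lines through the origin give
$$|F(\zeta)-F_J(\zeta)|\le2e^{r^2}(\|\zeta\|/r)^J\qquad\text{for }\|\zeta\|\le r/2 .$$
Take $r=e\,C_0b_0S$, and apply (13.2) to $F_J(\ell\,\cdot)$ with $u=S/\ell$. For $\|\zeta\|\le S$,
$$\begin{aligned}|F(\zeta)|&\le(C_0S/\ell)^J\Big(\operatorname{av}_K|F(\ell\,\cdot)|+2e^{r^2}(b_0\ell/r)^J\Big)+2e^{r^2}(S/r)^J\\&\le(C_0S/\ell)^J\operatorname{av}_K|F(\ell\,\cdot)|+4e^{r^2-J}.\end{aligned}$$
The choice $J=\lceil r^2+S^2+2\rceil\le CS^2$ finishes the proof. ∎

### 13.2 Hermite tails

The following bounds are standard. We include the short proofs.

**Lemma 13.2 (High-degree coefficients).** *Let $\Delta:\mathbb R^d\to[-1,1]$ have Hermite coefficients $\hat\Delta_\kappa$, and let $N\ge1$. If $\Delta$ is $L$-Lipschitz, then $\sum_{|\kappa|>N}\hat\Delta_\kappa^2\le L^2/N$. If $\Delta$ is constant on the cells of $T$ axis-parallel hyperplanes, then this sum is at most $4T/\sqrt N$.*

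*Proof.* The first claim follows from $\sum_\kappa|\kappa|\hat\Delta_\kappa^2=\mathbb E\|\nabla\Delta\|^2\le L^2$.

For the second, let $Y,\tilde Y$ be standard Gaussian vectors with coordinatewise correlation $1-1/N$. By Mehler's formula,
$$\mathbb E\big(\Delta(Y)-\Delta(\tilde Y)\big)^2=2\sum_\kappa\big(1-(1-1/N)^{|\kappa|}\big)\hat\Delta_\kappa^2\ge\sum_{|\kappa|>N}\hat\Delta_\kappa^2 .$$
A hyperplane $\{y_k=u\}$ separates $Y$ and $\tilde Y$ only if the midpoint $(Y_k+\tilde Y_k)/2$ lies within $|Y_k-\tilde Y_k|/2$ of $u$. The midpoint has density at most $1/\sqrt\pi$ and is independent of $Y_k-\tilde Y_k\sim\mathcal N(0,2/N)$. So this event has probability at most $1/\sqrt N$. A union bound over the hyperplanes shows that the left side is at most $4T/\sqrt N$. ∎
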